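# Identification and Optimal Rates for Dependently Double-Truncated Data with Unspecified Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifespans are observed only if they end within a study period, and a copula ties the lifespan to the birth date. We determine what such data reveal when neither margin is parametric. If the copula density is positive and real-analytic, but otherwise unknown, the joint distribution is identified conditionally on the range of observable ages. For a parametric copula family, a linear dependence criterion separates three types. In the regular type, which contains the Gaussian and Gumbel-Hougaard copulas, the unconditional lifespan distribution is root-$m$ estimable from $m$ observations, although long lifespans are never seen. In the degenerate type, which contains the Frank and Clayton copulas, it is not identified. The Farlie-Gumbel-Morgenstern and Gumbel-Barnett copulas belong to a third type, for which we find the optimal rate for every pair of margins. For exponential lifespans and uniform births this rate is $\sqrt{\log m/m}$, and our estimator attains the exact local minimax constant.

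## 1 Introduction

In interval sampling, units are born during a period of length $G$ and are recorded if they die in the following $s$ years. Nonparametric inference for truncated lifespans is classical when the truncation is independent (Woodroofe, 1985; Efron and Petrosian, 1999). For dependent one-sided truncation, copula models with unspecified margins are due to Chaieb et al. (2006), Emura et al. (2011) and Emura and Wang (2012). Ding (2012) gives identification conditions in that design for Archimedean copulas.

Less is known for dependent double truncation. Moreira et al. (2021) compute a nonparametric likelihood estimator and study it by simulation. They assume identification and leave its proof open (Section 1 of the preprint). Toparkus and Weißbach (2023, 2025) obtain limit theorems for exponential lifespans and uniform births, joined by the Gumbel-Barnett or the Farlie-Gumbel-Morgenstern (FGM) copula. Their Kolmogorov-Smirnov test rejects the FGM model for German enterprises. As they note, the rejection cannot be attributed to the lifespan alone. This raises the question of whether the lifespan distribution can be learned without a model for either margin, and how fast.

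We answer it for analytic copulas, which need not be Archimedean. The margins are only continuous and strictly increasing. Theorem 1 gives identification on the smallest rectangle that contains the sampling region, and so settles the question of Moreira et al. (2021) for such copulas.

Two features of the design of Toparkus and Weißbach then become decisive. Lifespans above $G+s$ exist but are never observed, and the sampling region narrows to a point at age zero. Whether the unobserved mass can be recovered, and whether this corner is needed to recover it, depends on the copula alone. Theorems 2–4 give estimators and lower bounds for the resulting three types. The upper bounds are local in general. They are global under a uniqueness condition that we verify for the examples.

Several ideas have precedents. Arellano and Bonhomme (2017) use analytic continuation of a copula in a selection model with an instrument. Here there is no instrument, and both arguments of the copula are unknown functions. Recovering margins from a given copula goes back to Chaieb et al. (2006). The integral that governs our rates appears, for independent truncation, in Woodroofe (1985), and the corner effect is an instance of irregular identification (Khan and Tamer, 2010). The stability of the Frank and Clayton families under truncation is known (see e.g. Hofert, 2021).

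Section 2 treats identification and defines the three types. Section 3 reduces estimation to a finite-dimensional minimization. Section 4 derives limit distributions and lower bounds, and Section 5 classifies specific copulas.

## 2 Population model, sampling design and identification

A unit has lifespan $X\ge0$ and age $T\in[0,G]$ at the start of the study, with distribution functions $F$ and $K$. Their joint law $P$ has distribution function $C_\vartheta(F(x),K(t))$, where $\vartheta$ lies in an open set $\Theta\subset\mathbb R^p$. Of a latent random sample of unknown size $n$, we see the $M_n$ units in
$$D:=\{(x,t):0<t<G,\ t<x<t+s\}.$$
The observation probability is $\alpha:=P(D)$. We argue conditionally on $M_n=m$ and let $m\to\infty$. The observations $(X_l,T_l)$ are then independent with law $H:=P(\cdot\mid D)$, and $\mathbb E$ refers to $H$. True values are written $\vartheta_0$ and $\alpha_0$.

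Let $c_\vartheta$ be the copula density, $C_\vartheta(A)$ the mass of a rectangle $A$, and $Q_\vartheta:=\partial_uC_\vartheta$. A dot denotes the gradient in $\vartheta$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $m$. We assume throughout:

**(A1)** $F$ and $K$ are continuous, $F(0)=K(0)=0$ and $K(G)=1$. They increase strictly on $[0,G+s]$ and $[0,G]$, respectively.

**(A2)** $C_\vartheta(u,v)$ is real-analytic on $\Theta\times(0,1)^2$, with $c_\vartheta>0$, and $\vartheta\mapsto C_\vartheta$ is injective. For fixed $\vartheta$ and $u$, the pair $(\dot C_\vartheta,Q_\vartheta)$ tends to $(0,0)$ as $v\to0$ and to $(0,1)$ as $v\to1$.

Unbounded densities are allowed. The first result needs neither a parametric family nor the special shape of $D$.

**Theorem 1.** *Let $D\subset\mathbb R^2$ be any nonempty open set whose projections $I$ and $J$ are intervals. Let $P$ and $\tilde P$ have continuous margins that increase strictly on $I$ and $J$, and copula densities that are positive and real-analytic on $(0,1)^2$. If $P(\cdot\mid D)=\tilde P(\cdot\mid D)$, then $P(\cdot\mid I\times J)=\tilde P(\cdot\mid I\times J)$.*

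**Proof.** Put $\lambda:=\tilde P(D)/P(D)$, $\phi:=\tilde F\circ F^{-1}$ on $F(I)$, and $\psi:=\tilde K\circ K^{-1}$ on $K(J)$. Let $D'$ be the open image of $D$ under $(F,K)$. Every point of $F(I)$ lies in some $(u',u'')$ for which a nondegenerate rectangle $[u',u'']\times[v',v'']$ is contained in $D'$. For $u\in(u',u'')$,
$$\tilde C\big([\phi(u'),\phi(u)]\times[\psi(v'),\psi(v'')]\big)=\lambda\,C\big([u',u]\times[v',v'']\big).\tag{1}$$
The left side is an analytic function of $\phi(u)$ and the right side an analytic function of $u$, both with positive derivative. Hence $\phi$ is analytic on $F(I)$, however rough the margins are. Likewise $\psi$ is analytic on $K(J)$.

It follows that $\tilde c(\phi(u),\psi(v))\phi'(u)\psi'(v)=\lambda c(u,v)$ on $D'$. By the identity theorem this holds on $F(I)\times K(J)$. Integration gives $\tilde P=\lambda P$ on $I\times J$. ∎

If $I\times J$ carries all the mass, the margins, the copula and $\alpha$ are therefore identified, under one-sided as well as double truncation. Infinite differentiability would not suffice: adding to $c$ a smooth bump supported off $D'$ and renormalizing leaves $H$ unchanged.

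In our design $F(G+s)$ is unknown. To describe the remaining ambiguity, let $\lambda>0$, $\mu\in\mathbb R$, and let $\psi$ be an increasing homeomorphism of $[0,1]$. Call $(\tilde\vartheta,\lambda,\mu,\psi)$ a *link* of $\vartheta$ if the interval $\{u\in(0,1):0<\lambda u+\mu<1\}$ is nonempty and
$$Q_{\tilde\vartheta}(\lambda u+\mu,\psi(v))=Q_\vartheta(u,v)\tag{2}$$
for all $u$ in it and all $v$. Then $\psi$ is analytic on $(0,1)$. If $(\lambda,\mu)=(1,0)$, integration over $u$ shows that $\psi$ is the identity and $\tilde\vartheta=\vartheta$. This is the *trivial* link.

**Corollary 2.1.** *The models $(\vartheta,F,K)$ and $(\tilde\vartheta,\tilde F,\tilde K)$ give the same $H$ if and only if $\tilde F=\lambda F$ on $[0,G+s]$ and $\tilde K=\psi\circ K$ for a link $(\tilde\vartheta,\lambda,0,\psi)$ of $\vartheta$.*

**Proof.** By Theorem 1, equality of the observed laws means that $C_{\tilde\vartheta}(\tilde F,\tilde K)=\lambda C_\vartheta(F,K)$ on $[0,G+s]\times[0,G]$ for some $\lambda$. Setting $t=G$ gives $\tilde F=\lambda F$. Differentiation in $u$ and analytic continuation give (2). For the converse, integrate (2). ∎

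Now linearize (2). Let $\mathcal N(\vartheta)$ be the space of all $(\tau,a_1,a_0)\in\mathbb R^{p+2}$ such that, with $a(u):=a_1u+a_0$ and some function $b$,
$$\tau^{\mathrm T}\dot Q_\vartheta+a(u)\,\partial_uQ_\vartheta+b(v)\,c_\vartheta=0\quad\text{on }(0,1)^2.\tag{3}$$
The function $b$ is determined by (3). Let $\mathcal N_0(\vartheta)$ be the subspace with $a_0=0$. Table 1 defines the three types.

*Table 1: Types of $\vartheta$, and the results for $F$ under the conditions of Section 4*

| Type | Definition | Result |
|---|---|---|
| regular | $\mathcal N=\{0\}$ | rate $m^{-1/2}$ for all margins |
| corner | $\mathcal N\ne\{0\}=\mathcal N_0$ | optimal rate $\delta_m$, given in (5) |
| degenerate | $\mathcal N_0\ne\{0\}$ | not identified |

The space $\mathcal N(\vartheta)$ consists of the linear relations among the $p+2$ functions
$$\partial_u(\dot Q_\vartheta/c_\vartheta),\qquad\partial_u(u\,\partial_uQ_\vartheta/c_\vartheta),\qquad\partial_u(\partial_uQ_\vartheta/c_\vartheta).$$
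It is thus the kernel of their Gram matrix in $L^2([1/3,2/3]^2)$, and $\mathcal N_0$ corresponds to the kernel of the leading block of order $p+1$. Both matrices are analytic in $\vartheta$.

Call $\vartheta$ *ordinary* if both ranks are constant near it. On a connected $\Theta$, the ranks are maximal outside the zero set of a nonzero analytic function. Hence almost every $\vartheta$ is ordinary, and all ordinary points have the same type.

## 3 Computation of the estimator

Choose an integer $N\ge3$ such that $d:=G/N$ satisfies $q:=\lfloor s/d\rfloor\ge3$, and put $N':=N+q-1$. The *cells*
$$R_{ij}:=(id,(i+1)d)\times(jd,(j+1)d),\qquad0\le j\le N-1,\quad1\le i-j\le q-1,$$
form a staircase inside $D$. We estimate $F$ on $I_d:=[d,N'd]$ and $K$ on $J_d:=[d,G-d]$. The mesh $d$ is fixed but arbitrarily small, so that any compact subsets of $(0,G+s)$ and $(0,G)$ can be covered.

Let $\mathcal E$ be the open set of all $\eta=(\vartheta,\alpha,u_1,\dots,u_{N'},v_1,\dots,v_{N-1})$ with $\vartheta\in\Theta$, $\alpha>0$ and
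$$0<u_1<\dots<u_{N'}<1,\qquad0=:v_0<v_1<\dots<v_N:=1.$$
The true value $\eta_0$ has $u_i=F(id)$ and $v_j=K(jd)$.

On the copula scale, the cell $R_{ij}$ becomes $B_{ij}:=[u_i,u_{i+1}]\times[v_j,v_{j+1}]$. Let $\xi_{ij}(\eta,\cdot)$ and $\zeta_{ij}(\eta,\cdot)$ be the two marginal quantile functions of $C_\vartheta(\cdot\mid B_{ij})$. The copula of the single cell $B_{21}$ is
$$C^*_\eta(y,z):=C_\vartheta\big([u_2,\xi_{21}(\eta,y)]\times[v_1,\zeta_{21}(\eta,z)]\big)\big/C_\vartheta(B_{21}).$$
We summarize the model by
$$S(\eta):=\Big(\big(C_\vartheta(B_{ij})/\alpha\big)_{ij},\ C^*_\eta\Big)\in\mathbb R^{N(q-1)}\times L^2([0,1]^2).$$
By the implicit function theorem, all $\xi_{ij}$, and the $\zeta_{ij}$ with $1\le j\le N-2$, are analytic near $\mathcal E\times[0,1]$. Hence $S$ is a smooth map into a Hilbert space. For the estimator we assume:

**(A3)** $\eta_0$ is an interior point of a given compact set $\mathcal E_0\subset\mathcal E$.

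---
**Algorithm 1:** Estimation from the staircase

1. Let $S_m$ consist of the relative frequencies of the cells and the empirical copula of the observations in $R_{21}$.
2. Let $\hat\eta$ minimize $\|S(\eta)-S_m\|$ over $\mathcal E_0$.
3. Fix one cell in each column and set $\hat F(x):=\xi_{ij}(\hat\eta,\hat H^X_{ij}(x))$ on that column. Fix one cell in each row $1,\dots,N-2$ and set $\hat K(t):=\zeta_{ij}(\hat\eta,\hat H^T_{ij}(t))$ on that row. Here $\hat H^X_{ij}$ and $\hat H^T_{ij}$ are the marginal empirical distribution functions within $R_{ij}$.
---

With population quantities in place of their estimates, Step 3 returns $F$ and $K$ exactly. There is no discretization bias.

## 4 Distribution of the estimator

### 4.1 Preliminaries

The summary $S$ determines the model up to links. The next four lemmas are proved in Appendix A.

**Lemma 4.1.** *If $S(\tilde\eta)=S(\eta)$, there is a link $(\tilde\vartheta,\lambda,\mu,\psi)$ of $\vartheta$ with $\lambda=\tilde\alpha/\alpha$ such that, for all cells,*
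$$\xi_{ij}(\tilde\eta,\cdot)=\lambda\xi_{ij}(\eta,\cdot)+\mu,\qquad\zeta_{ij}(\tilde\eta,\cdot)=\psi\circ\zeta_{ij}(\eta,\cdot).$$
*In particular, $\tilde u_i=\lambda u_i+\mu$ and $\tilde v_j=\psi(v_j)$.*

**Lemma 4.2.** *The kernel of the derivative $S'(\eta)$ consists of the vectors*
$$\nu=\big(\tau,\ a_1\alpha,\ (a(u_i))_i,\ (b(v_j))_j\big),\qquad(\tau,a_1,a_0)\in\mathcal N(\vartheta).$$
*In such a direction, $\partial_\nu\xi_{ij}=a\circ\xi_{ij}$, and $\partial_\nu\zeta_{ij}=b\circ\zeta_{ij}$ for $1\le j\le N-2$.*

**Lemma 4.3.** *Let $\vartheta_0$ be ordinary and $(\tau,a_1,a_0)\in\mathcal N(\vartheta_0)$. There is a smooth curve $\eta_\epsilon$ through $\eta_0$, with tangent $\nu$, on which $S$ is constant. Its links satisfy*
$$(\vartheta_\epsilon,\lambda_\epsilon,\mu_\epsilon)=(\vartheta_0,1,0)+\epsilon(\tau,a_1,a_0)+O(\epsilon^2).$$
*If $a_0=0$, the curve can be chosen with $\mu_\epsilon\equiv0$.*

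**Lemma 4.4.** *Assume (A3). Let $\Psi$ be a continuously differentiable map from $\mathcal E$ to a Hilbert space. Suppose that $\eta_0$ is its only zero in $\mathcal E_0$ and that $A:=\Psi'(\eta_0)$ is injective. Let $\hat\eta$ minimize $\|\Psi_m\|$ over $\mathcal E_0$, where $\sup_{\mathcal E_0}\|\Psi_m-\Psi\|=O_P(e_m)$ and $e_m\to0$. Then $\hat\eta-\eta_0=O_P(e_m)$. If moreover $\Psi-\Psi_m=e_mZ_m+o_P(e_m)$ uniformly, with $Z_m$ free of $\eta$, then*
$$(\hat\eta-\eta_0)/e_m=(A^*A)^{-1}A^*Z_m+o_P(1).$$

### 4.2 Regular type

**Theorem 2.** *Assume (A1)–(A3). Let $\vartheta_0$ be regular and have only the trivial link. For Algorithm 1, the sequence*
$$\sqrt m\,\big(\hat\vartheta-\vartheta_0,\ \hat\alpha-\alpha_0,\ \hat F-F,\ \hat K-K\big)$$
*converges in distribution in $\mathbb R^{p+1}\times\ell^\infty(I_d)\times\ell^\infty(J_d)$ to a centred Gaussian limit.*

**Proof.** The cell counts are multinomial, and given the counts the cells carry independent random samples. If a law has continuous margins and a continuously differentiable copula, its empirical copula process equals a continuous linear image of the empirical process, up to a uniform $o_P(1)$ (Segers, 2012, Proposition 3.1). Hence $Z_m:=\sqrt m(S_m-S(\eta_0))$ and the within-cell empirical processes converge jointly to a centred Gaussian limit.

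By Lemmas 4.1 and 4.2, Lemma 4.4 applies to $\Psi=S-S(\eta_0)$ and $\Psi_m=S-S_m$. So $\sqrt m(\hat\eta-\eta_0)=(A^*A)^{-1}A^*Z_m+o_P(1)$. Uniformly on column $i$, Taylor's formula gives
$$\hat F-F=\partial_\eta\xi_{ij}(\eta_0,H^X_{ij})\,(\hat\eta-\eta_0)+\partial_y\xi_{ij}(\eta_0,H^X_{ij})\,(\hat H^X_{ij}-H^X_{ij})+O_P\big(|\hat\eta-\eta_0|^2+m^{-1}\big).\tag{4}$$
The same holds for $\hat K$, and the continuous mapping theorem completes the proof. ∎

A map with injective derivative is locally injective. The condition on links can therefore be dropped, here and in Theorem 3, if $\mathcal E_0$ is a sufficiently small neighbourhood of $\eta_0$.

For all three types, the shape of $F$ remains root-$m$ estimable.

**Corollary 4.1.** *Assume (A1)–(A3) and that $\dim\mathcal N$ is constant on $\Theta$. For Algorithm 1,*
$$\sup_{x\in I_d}\left|\frac{\hat F(x)-\hat F(d)}{\hat F(N'd)-\hat F(d)}-P(X\le x\mid X\in I_d)\right|=O_P(m^{-1/2}).$$

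**Proof.** By Lemma 4.2, $S$ has constant rank. By the rank theorem and compactness, the distance from $\eta\in\mathcal E_0$ to the set $\{S=S(\eta_0)\}$ is $\lesssim\|S(\eta)-S(\eta_0)\|$. At $\hat\eta$ this norm is at most $2\|S_m-S(\eta_0)\|=O_P(m^{-1/2})$. Lemma 4.1 then gives $\hat F=\lambda F+\mu+O_P(m^{-1/2})$ uniformly, with random $\lambda$ and $\mu$. With probability tending to one, $\lambda$ exceeds a positive constant. ∎

### 4.3 Corner type

Here $\mathcal N(\vartheta_0)$ is spanned by one vector $(\tau,a_1,1)$. Let $b$ and $\nu$ belong to this vector. The staircase cannot detect the direction $\nu$, and only the constraint $F(0)=0$ excludes it. To use that constraint we assume:

**(A4)** $c_\vartheta(u,v)$ extends to a positive analytic function on a neighbourhood of $\Theta\times[0,1)^2$.

For $\omega>0$ put
$$f_\omega(x):=\frac{\mathbb 1\{x<d\}}{\max(K(x),\omega)},\qquad\Gamma(\omega):=\int f_\omega\,dF.$$
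The function $\omega^2\Gamma(\omega)$ increases continuously from $0$ to $\infty$, so we can define $\omega_m$ and $\delta_m$ by
$$m\,\omega_m^2\,\Gamma(\omega_m)=1,\qquad\delta_m:=\omega_m\Gamma(\omega_m)=\sqrt{\Gamma(\omega_m)/m}.\tag{5}$$
Then $m^{-1/2}\lesssim\delta_m\to0$, and $\delta_m\asymp m^{-1/2}$ exactly when $\int_0^ddF/K<\infty$. Exact constants will be derived under:

**(A5)** $F(x)/K(x)\to\gamma\in(0,\infty)$ as $x\downarrow0$.

This holds if both margins have a finite positive right derivative at zero. It implies $\Gamma(\omega)\sim\gamma\log(1/\omega)$, and hence
$$m\delta_m^2\sim\Gamma(m^{-1/2})\sim\tfrac{\gamma}{2}\log m.\tag{6}$$

We now turn $F(0)=0$ into an estimating equation. Let $\rho$ be the distribution function of $T$ within $R_{10}$, so that $K=\zeta_{10}(\eta_0,\rho)$ on $[0,d]$. Define
$$L(w):=\mathbb E\,\frac{\mathbb 1\{X<d,\ \rho(X)>w\}}{\rho(X)},\qquad r(z):=\operatorname{Leb}\{w\in(0,1):L(w)>z\},$$
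$$g(\eta,u,w):=\frac{Q_\vartheta(u,\zeta_{10}(\eta,w))}{\alpha w}.$$
Under (A4), $\zeta_{10}$ is analytic near $\mathcal E\times[0,1]$, vanishes at $w=0$ and has positive derivative in $w$. Also $Q_\vartheta(u,v)=v\int_0^1c_\vartheta(u,vy)\,dy$. Thus $g$ extends to a smooth positive function near $\mathcal E\times[0,1)\times[0,1]$. Put
$$g_0:=g(\eta_0,0,0),\qquad\sigma^2:=\alpha_0/c_{\vartheta_0}(0,0).$$

For measurable $\bar r:[0,\infty)\to[0,1]$, let $\Lambda(\eta,\bar r)$ be the time $z$ at which the absolutely continuous solution of
$$y'(z)=-1/g(\eta,y(z),\bar r(z)),\qquad y(0)=u_1,\tag{7}$$
reaches zero. For $\bar r=r$, this equation carries the value $F(d)=u_1$ down to younger ages, and age zero corresponds to the time $L(0)$.

---
**Algorithm 2:** Estimation from the staircase and the corner

1. Let $k$ be the number of observations in $R_{10}$. For each $X_l<d$, let $k_l$ of these have $T\le X_l$, and set $\hat W_l:=(k_l+1)/(k+1)$.
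2. Put $L_m(w):=m^{-1}\sum_{X_l<d}\mathbb 1\{\hat W_l>w\}/\hat W_l$. Define $r_m$ from $L_m$ as $r$ is defined from $L$.
3. Let $\hat\eta$ minimize $\|S(\eta)-S_m\|^2+(\Lambda(\eta,r_m)-L_m(0))^2$ over $\mathcal E_0$.
4. Apply Step 3 of Algorithm 1.
---

No trimming constant and no knowledge of $\delta_m$ is needed. The next two lemmas are proved in Appendix B.

**Lemma 4.5.** *Assume (A1)–(A4).*

*(a) $\sup_{\mathcal E_0}|\Lambda(\cdot,r_m)-\Lambda(\cdot,r)|\lesssim\|r_m-r\|_{L^1}$. Moreover, $\Lambda(\cdot,r_m)$ is continuous and $\Lambda(\cdot,r)$ is continuously differentiable.*

*(b) If $S(\eta)=S(\eta_0)$, then $\Lambda(\eta,r)=L(0)$ if and only if the link from Lemma 4.1 has $\mu=0$.*

*(c) If $\vartheta_0$ is ordinary and of corner type, then $\partial_\nu\Lambda(\eta_0,r)=g_0$.*

**Lemma 4.6.** *Under (A1), (A2) and (A4), $|L_m(0)-L(0)|+\|r_m-r\|_{L^1}=O_P(\delta_m)$. If (A5) also holds, then $\|r_m-r\|_{L^1}=O_P(m^{-1/2})$ and $L_m(0)-L(0)=g_0\sigma^2\delta_m\Delta_m+o_P(\delta_m)$, where*
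$$\Delta_m:=\frac1{m\delta_m}\sum_{l=1}^m\big(f_{m^{-1/2}}(X_l)-\mathbb Ef_{m^{-1/2}}(X)\big)\ \xrightarrow{d}\ \mathrm N(0,\sigma^{-2}).$$

**Theorem 3.** *Assume (A1)–(A4). Let $\vartheta_0$ be ordinary and of corner type, and let its only link with $\mu=0$ be trivial. For Algorithm 2, the vector*
$$\big(\hat\vartheta-\vartheta_0,\ \hat\alpha-\alpha_0,\ \hat F-F,\ \hat K-K\big)$$
*is $O_P(\delta_m)$ in $\mathbb R^{p+1}\times\ell^\infty(I_d)\times\ell^\infty(J_d)$. Under (A5) it equals*
$$\delta_m\,\sigma^2\Delta_m\cdot\big(\tau,\ a_1\alpha_0,\ 1+a_1F,\ b\circ K\big)+o_P(\delta_m),\qquad\sigma^2\Delta_m\xrightarrow{d}\mathrm N(0,\sigma^2).\tag{8}$$

**Proof.** Put
$$\Psi:=\big(S-S(\eta_0),\ \Lambda(\cdot,r)-L(0)\big),\qquad\Psi_m:=\big(S-S_m,\ \Lambda(\cdot,r_m)-L_m(0)\big).$$
By Lemmas 4.1 and 4.5(b), $\eta_0$ is the only zero of $\Psi$. The kernel of $S'(\eta_0)$ is spanned by $\nu$, and $A\nu=(0,g_0)$ for $A=\Psi'(\eta_0)$. So $A$ is injective. Lemmas 4.5(a) and 4.6 give $\sup_{\mathcal E_0}\|\Psi_m-\Psi\|=O_P(\delta_m)$, and Lemma 4.4 with (4) yields the rate.

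Under (A5), $m^{-1/2}=o(\delta_m)$. Hence $\Psi-\Psi_m=\delta_m\sigma^2\Delta_mA\nu+o_P(\delta_m)$ uniformly, and Lemma 4.4 gives $\hat\eta-\eta_0=\delta_m\sigma^2\Delta_m\nu+o_P(\delta_m)$. Insert this in (4) and use Lemma 4.2. ∎

### 4.4 Lower bounds

Let the target $\beta$ be a coordinate of $\vartheta$, a value $F(x)$ with $x\in I_d$, or a value $K(t)$ with $t\in J_d$. In the corner type, let $\beta'$ be the corresponding entry of $(\tau,\,1+a_1F,\,b\circ K)$.

A *local sequence* is a sequence of models $(\vartheta_m,F_m,K_m)$ satisfying (A1) such that $\vartheta_m\to\vartheta_0$, $F_m\to F$ and $K_m/K\to1$ uniformly, and eventually $1/2\le dF_m/dF\le3$. Along a local sequence, the rate (5) keeps its order.

**Theorem 4.** *Assume (A1), (A2) and $F(G+s)<1$, and let $\vartheta_0$ be ordinary.*

*(i) If $\vartheta_0$ is degenerate, there is a continuum of factors $\lambda$ for which $\lambda F$ on $[0,G+s]$, with observation probability $\lambda\alpha_0$, belongs to a model with the same $H$.*

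*(ii) Let $\vartheta_0$ be of corner type, assume (A4), and let $\beta'\ne0$. Index the true model by $h=0$. There is a local sequence, indexed by $h=1$, such that all estimators $\tilde\beta_m$ satisfy*
$$\liminf_{m\to\infty}\ \max_{h\in\{0,1\}}P_{m,h}\big(|\tilde\beta_m-\beta_{m,h}|\ge|\beta'|\delta_m/3\big)>0.$$

*(iii) If in addition (A5) holds, there are local sequences indexed by $h\in\mathbb R$ such that, for all estimators and all nondecreasing losses $\ell\ge0$,*
$$\sup_{\mathcal H\subset\mathbb R\text{ finite}}\ \liminf_{m\to\infty}\ \max_{h\in\mathcal H}\ \mathbb E_{m,h}\,\ell\big(|\tilde\beta_m-\beta_{m,h}|/\delta_m\big)\ \ge\ \mathbb E\,\ell(|\beta'Z|),\qquad Z\sim\mathrm N(0,\sigma^2).$$
*Under the conditions of Theorem 3, Algorithm 2 attains equality for bounded continuous $\ell$.*

**Proof.** (i) Apply Lemma 4.3 to a nonzero element of $\mathcal N_0(\vartheta_0)$. For small $\epsilon\ne0$ the link is nontrivial and has $\mu_\epsilon=0$, so $\lambda_\epsilon\ne1$. Since $\lambda_\epsilon F(G+s)<1$, the function $\lambda_\epsilon F$ extends to a continuous distribution function. Corollary 2.1 applies.

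For (ii) and (iii), we follow the links of Lemma 4.3 for $(\tau,a_1,1)$ and repair the condition $F(0)=0$ where the data are sparsest. Put $\chi':=f_\omega/\Gamma(\omega)$ and $\chi(x):=\int_0^x\chi'\,dF$. Consider the model
$$\vartheta_\epsilon,\qquad F_\epsilon:=\lambda_\epsilon F+\mu_\epsilon\chi\ \text{ on }[0,G+s],\qquad K_\epsilon:=\psi_\epsilon\circ K,$$
with $1-F_\epsilon$ proportional to $1-F$ beyond $G+s$. Since $\chi=1$ on $I_d$, Lemmas 4.1–4.3 show that the target changes by $\epsilon\beta'+O(\epsilon^2)$. Also $K_\epsilon/K\to1$ uniformly as $\epsilon\to0$. On $(0,d]$ this follows from $K_\epsilon=\zeta_{10}(\eta_\epsilon,\rho)$, and on $[d,G]$ from (2) and monotonicity.

With respect to $dF\,dK$, the new latent density is $c_{\vartheta_\epsilon}(F_\epsilon,K_\epsilon)(\lambda_\epsilon+\mu_\epsilon\chi')\psi_\epsilon'(K)$. Differentiating (2) in $v$ shows that the old one is $c_{\vartheta_\epsilon}(\lambda_\epsilon F+\mu_\epsilon,K_\epsilon)\psi_\epsilon'(K)$. By (A4) and analytic continuation, this also holds at points of $D$ where the first argument is zero or slightly negative. The likelihood ratio of one observation is therefore $(1+\kappa)/(1+\mathbb E\kappa)$, where
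$$1+\kappa:=\frac{c_{\vartheta_\epsilon}(\lambda_\epsilon F+\mu_\epsilon\chi,K_\epsilon)}{c_{\vartheta_\epsilon}(\lambda_\epsilon F+\mu_\epsilon,K_\epsilon)}\Big(1+\frac{\mu_\epsilon}{\lambda_\epsilon}\chi'\Big).$$
For $x\ge d$ we have $\kappa=0$. For $t<x<d$ all arguments stay in a compact set on which $c$ is smooth and positive. Thus, uniformly in $\omega$,
$$|\kappa-\epsilon\chi'|\lesssim|\epsilon|(1-\chi)+\epsilon^2\chi'.\tag{9}$$
On $(0,d)$, the observed lifespan has $dF$-density $Q_{\vartheta_0}(F,K)/\alpha_0\asymp K$. By the Cauchy-Schwarz inequality and the monotonicity of $K$,
$$K(x)(1-\chi(x))^2\le\int_0^dK\chi'^2\,dF\le1/\Gamma(\omega).$$
Hence $\mathbb E\chi'^2\lesssim1/\Gamma(\omega)$ and $\mathbb E\kappa^2\lesssim\epsilon^2/\Gamma(\omega)$.

(ii) Take $\omega=\omega_m$ and $\epsilon=\delta_m$. Then $0\le\epsilon\chi'\le1$, so the sequence is local, and $\mathbb E\kappa^2\lesssim1/m$. The likelihood ratio of the whole sample has bounded second moment. Therefore $P_{m,1}(B)\lesssim P_{m,0}(B)^{1/2}$ for all events $B$. Apply this to $B=\{|\tilde\beta_m-\beta_{m,0}|\ge|\beta'|\delta_m/3\}$. Eventually $|\tilde\beta_m-\beta_{m,1}|\ge|\beta'|\delta_m/3$ on the complement of $B$, and the claim follows.

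(iii) Take $\omega=m^{-1/2}$ and $\epsilon=h\delta_m$. By (6), $\sup|\epsilon\chi'|\to0$. So the sequences are local and $\sup|\kappa|\to0$. By (A5), $1-\chi\lesssim\log(1/F)/\Gamma(\omega)$, and (9) gives
$$m\,\mathbb E(\kappa-\epsilon\chi')^2\lesssim m\epsilon^2/\Gamma(\omega)^2+m\epsilon^4/\Gamma(\omega)\to0.$$
Moreover, $\epsilon\chi'=(h+o(1))f_\omega/(m\delta_m)$. The centred variables $\bar\kappa_l:=(\kappa(X_l,T_l)-\mathbb E\kappa)/(1+\mathbb E\kappa)$ thus satisfy $\sum\bar\kappa_l=h\Delta_m+o_P(1)$.

Appendix B shows that $\operatorname{Var}\Delta_m\to\sigma^{-2}$. Since the $\bar\kappa_l$ are uniformly small, $\sum\bar\kappa_l^2\to h^2/\sigma^2$ in probability. The log-likelihood ratio is therefore
$$\sum_l\log(1+\bar\kappa_l)=h\Delta_m-\frac{h^2}{2\sigma^2}+o_P(1).$$
This is local asymptotic normality with information $\sigma^{-2}$, and $(\beta_{m,h}-\beta_{m,0})/\delta_m\to h\beta'$. Under these two conditions, the stated inequality is the Hájek-Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). By (8) and Le Cam's third lemma, $(\hat\beta-\beta_{m,h})/\delta_m$ converges in distribution to $\beta'Z$ under every $h$. This gives equality. ∎

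## 5 Classifying the copulas

For the families below, (A2) follows by differentiating their formulas. We write $\mathcal D:=\tau\partial_\vartheta+a(u)\partial_u+b(v)\partial_v$, so that (3) reads $\mathcal DQ=0$.

### 5.1 Degenerate type: Product, Frank and Clayton copula

For the product copula $Q=v$, so every factor $\lambda$ occurs in a link with $\mu=0$.

For the Frank copula, $\operatorname{logit}Q_\vartheta=-\vartheta u+\ell_\vartheta(v)$ with an increasing bijection $\ell_\vartheta:(0,1)\to\mathbb R$. Hence $\mathcal N=\{\tau=-\vartheta a_1\}$. With a suitable change of $K$, the pairs $(\vartheta,F)$ and $(\vartheta/\lambda,\lambda F)$ give the same data, so not even $\vartheta\neq0$ is identified.

For the Clayton copula with $\vartheta>0$, we have $Q_\vartheta=(1+Y)^{-1-1/\vartheta}$, where $Y=u^\vartheta(v^{-\vartheta}-1)$. Equation (3) becomes
$$\tau(1+1/Y)\log(1+Y)=\vartheta(1+\vartheta)\,\mathcal D\log Y.$$
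The right side is a function of $u$ plus a function of $v$. The left side has this form only if $\tau=0$, because $(1+1/Y)\log(1+Y)$ is not affine in $\log Y$. Then (3) is solvable exactly when $a(u)/u$ is constant. So $\mathcal N$ is spanned by $(0,1,0)$.

Corollary 4.1 applies to both families.

### 5.2 Corner type: FGM and Gumbel-Barnett copula

Both families satisfy (A4). For the FGM copula with $0<|\vartheta|<1$,
$$Q_\vartheta=v+\vartheta(1-2u)v(1-v),\qquad c_\vartheta(0,0)=1+\vartheta.$$
Equation (3) reads
$$\big[\tau(1-2u)-2\vartheta a(u)\big]v(1-v)+b(v)\big[1+\vartheta(1-2u)(1-2v)\big]=0.$$
The first bracket must be proportional in $u$ to the second for every $v$, so it vanishes. Hence $b=0$, and $\mathcal N$ is spanned by $(2\vartheta,-2,1)$.

In a link, the coefficients of $u$ give $\tilde\vartheta\lambda\psi(1-\psi)=\vartheta v(1-v)$. Comparing extrema yields $\tilde\vartheta\lambda=\vartheta$, and then $\psi(v)=v$. The constant terms give $\lambda=1-2\mu$. A link with $\mu=0$ is thus trivial.

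For the Gumbel-Barnett copula with $0<\vartheta<1$, put $x=-\log(1-u)$ and $y=-\log(1-v)$. Then $C_\vartheta=u+v-1+e^{-x-y-\vartheta xy}$, $c_\vartheta(0,0)=1-\vartheta$, and
$$\log(1-Q_\vartheta)=\log(1+\vartheta y)-y-\vartheta xy.\tag{10}$$
Equation (3) becomes
$$\mathcal D(\vartheta y)\big[(1+\vartheta y)^{-1}-x\big]-\mathcal Dy-\vartheta y\,\mathcal Dx=0.$$
So $\mathcal Dx=(a_0+a_1)e^x-a_1$ is affine in $x$, which means $a_1=-a_0$. The equation then holds exactly when $\mathcal D(\vartheta y)=0$ and $\tau=\vartheta^2a_0$. Thus $\mathcal N$ is spanned by $(\vartheta^2,-1,1)$.

In a link, (10) forces $-\log(1-\lambda-\mu+\lambda e^{-x})$ to be affine in $x$, so $\lambda+\mu=1$. Again a link with $\mu=0$ is trivial.

Theorems 3 and 4 therefore apply at every stated parameter value of both families.

### 5.3 Regular type: Gaussian and Gumbel-Hougaard copula

Parametrize the Gaussian copula with correlation $\varrho\ne0$ by $\vartheta=\varrho/\sqrt{1-\varrho^2}$. With $z=\Phi^{-1}(u)$,
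$$\Phi^{-1}(Q_\vartheta)=\sqrt{1+\vartheta^2}\,\Phi^{-1}(v)-\vartheta z.$$
Equation (3) requires $\vartheta(a_1\Phi(z)+a_0)=(k-\tau z)\Phi'(z)$ for a constant $k$. Letting $z\to\pm\infty$ gives $a_0=a_1=0$, and then $\tau=0$.

A link requires $\lambda\Phi(z)+\mu=\Phi(k_1z+k_0)$ on an interval, with $k_1>0$. By analyticity this holds on $\mathbb R$, so $(\lambda,\mu)=(1,0)$.

Hence Theorem 2 applies for every nonzero correlation. Appendix C shows the same for the Gumbel-Hougaard copula with $\vartheta>1$.

### 5.4 Example: The model for enterprise lifespans

Suppose the data follow the FGM model of Toparkus and Weißbach (2025), with $\vartheta_0\ne0$, $F(x)=1-e^{-\theta x}$ and $K(t)=t/G$, but the form of the margins is not known. Then (A5) holds with $\gamma=\theta G$, and (6) and (8) give
$$\sqrt{\frac m{\log m}}\,\big(\hat\vartheta-\vartheta_0,\ \hat F-F\big)\xrightarrow{d}\big(2\vartheta_0,\ 1-2F\big)\cdot\mathrm N\Big(0,\frac{\theta G\alpha_0}{2(1+\vartheta_0)}\Big).$$
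By Theorem 4, neither the rate nor the constant can be improved.

For Weibull lifespans with shape $k$, the optimal rate (5) is $m^{-1/2}$ if $k>1$ and $m^{-k/(1+k)}$ if $k<1$. Whatever the distribution of foundation dates, $F$ is identified on $[0,G+s]$. Whether the closure hazard depends on age in that range is thus determined by the law of the data.

## 6 Conclusion

Dependence between lifespan and birth date can carry information. Under independence, the share of lifespans beyond $G+s$ is unknown, and so is the latent sample size. In the regular and corner types, the share is identified and $m/\hat\alpha$ estimates $n$ with vanishing relative error.

This extrapolation rests on the copula family. The Frank and FGM copulas agree to first order at independence, yet only the latter identifies $F$. By contrast, the identification of $F/F(G+s)$ needs no parametric family at all.

Our limit theorems are pointwise. They cannot hold uniformly near independence, where identification fails, so weak dependence may require very large samples. We have not studied finite-sample behaviour. In the regular type we claim the parametric rate, but not the smallest possible variance.

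## Appendix A: Proofs of Lemmas 4.1–4.4

### A.1 Proof of Lemma 4.1

Put $\lambda:=\tilde\alpha/\alpha$. Call a rectangle $B$ with corners on the grid $(u_i,v_j)$ *matched* if there are increasing homeomorphisms $\phi,\psi$ on its sides, taking each grid value to its counterpart in $\tilde\eta$, such that $C_{\tilde\vartheta}((\phi\times\psi)(A))=\lambda C_\vartheta(A)$ for all rectangles $A\subset B$. As in (1), $\phi$ and $\psi$ are then analytic in the interior, where
$$c_{\tilde\vartheta}(\phi,\psi)\phi'\psi'=\lambda c_\vartheta.\tag{A.1}$$
The cell $B_{21}$ is matched: take $\phi=\xi_{21}(\tilde\eta,\cdot)\circ\xi_{21}(\eta,\cdot)^{-1}$, and $\psi$ likewise.

Let $B\supset B_{21}$ be matched and smaller than $[u_1,u_{N'}]\times[0,1]$. Every row and column contains a cell, and the cells are connected through common sides. So some cell $B_{kl}\not\subset B$ shares a side with a cell in $B$. Suppose it lies to the right of $B$; the other three cases are symmetric.

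With $u_i$ the left end of $B$, define $\phi$ on all of $[u_i,u_{k+1}]$ by
$$C_{\tilde\vartheta}\big([\tilde u_i,\phi(u)]\times[\tilde v_l,\tilde v_{l+1}]\big)=\lambda C_\vartheta\big([u_i,u]\times[v_l,v_{l+1}]\big).$$
Since the $(k,l)$ entries of $S$ agree, this is well defined and $\phi(u_{k+1})=\tilde u_{k+1}$. The new $\phi$ extends the old one and is analytic on $(u_i,u_{k+1})$. By the identity theorem, (A.1) extends to the enlarged rectangle, which is therefore matched.

After finitely many steps, $[u_1,u_{N'}]\times[0,1]$ is matched. The choice $A=[u_1,u]\times[0,1]$ shows that $\phi(u)=\lambda u+\mu$. Taking $A=[u_1,u]\times[0,v]$, differentiating in $u$ and continuing analytically gives (2). Finally, $\phi\times\psi$ carries the conditional law on each cell to its counterpart. This gives the relations between the quantile functions. ∎

### A.2 Proof of Lemma 4.2

Write a direction as $\nu=(\tau,a_1\alpha,(\bar u_i),(\bar v_j))$. For functions $a,b$, put
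$$\Xi_0:=\tau^{\mathrm T}\dot C+a(u)Q-a_1C,\qquad\Xi:=\Xi_0+b(v)\,\partial_vC.$$
By (A2), $\Xi_0$ extends continuously in $v$ to $[0,1]$, with values $0$ at $v=0$ and $a(u)-a_1u$ at $v=1$. Set $\Xi:=\Xi_0$ on these two edges. Let $\Xi(A)$ be the increment of $\Xi$ over a rectangle $A$. If the corners of $A$ move with velocities $a$ and $b$, the derivative of $C_\vartheta(A)/\alpha$ is $\Xi(A)/\alpha$.

*Sufficiency.* Let $(\tau,a_1,a_0)\in\mathcal N(\vartheta)$, $\bar u_i=a(u_i)$ and $\bar v_j=b(v_j)$. Equation (3) says that $\partial_u\Xi=0$, and this also holds on the edges. So all increments vanish, and the cell entries of $S$ have derivative zero.

Differentiating the equation that defines $\xi_{ij}$ shows that $\partial_\nu\xi_{ij}-a\circ\xi_{ij}$, multiplied by a positive factor, is zero. The same holds for $\zeta_{ij}$. Hence $\partial_\nu C^*_\eta=0$ too.

*Necessity.* Let $S'(\eta)\nu=0$. Define $a$ and $b$ on the sides of $B_{21}$ by $a\circ\xi_{21}=\partial_\nu\xi_{21}$ and $b\circ\zeta_{21}=\partial_\nu\zeta_{21}$. The product $C^*_\eta\cdot C_\vartheta(B_{21})/\alpha$ has derivative zero, so $\Xi(A)=0$ for $A\subset B_{21}$.

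In the equation $\Xi([u_2,u]\times[v_1,v_2])=0$, the coefficient of $a(u)$ is $Q(u,v_2)-Q(u,v_1)>0$. Solving for $a(u)$ extends $a$ analytically to $(0,1)$. Extend $b$ in the same way. By the identity theorem,
$$\Xi(A)=0\quad\text{for all closed rectangles }A\subset(0,1)^2.\tag{A.2}$$

The cells in rows $1,\dots,N-2$ are connected through common sides. Suppose three of the four velocities $\bar u_i,\bar u_{i+1},\bar v_j,\bar v_{j+1}$ of such a cell are given by $a$ and $b$. Then so is the fourth, by (A.2), because the cell's entry of $S'(\eta)\nu$ vanishes and each velocity enters with a nonzero coefficient. By induction, $\bar u_i=a(u_i)$ for $2\le i\le N'-1$, and $\bar v_j=b(v_j)$ for $1\le j\le N-1$.

The entry of the bottom cell $B_{20}$ now gives $\Xi(B_{20})=0$. For $A_v=[u,u']\times[0,v]$, (A.2) shows that
$$\Xi(A_v)=\Xi_0(A_v)+b(v)\int_u^{u'}c(y,v)\,dy$$
does not depend on $v\in(0,1)$. Its first term tends to zero as $v\to0$. For $[u,u']=[u_2,u_3]$ the sum is zero, so the second term tends to zero. Since $c>0$, the second term also tends to zero for every subinterval. Hence $\Xi(A_v)=0$ for these subintervals, and by analyticity for all $[u,u']\subset(0,1)$.

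The top cell $B_{N,N-1}$ gives the same conclusion at $v=1$. So $\Xi(A)=0$ for all closed rectangles in $(0,1)\times[0,1]$. The choice $A=[u,u']\times[0,1]$ shows that $a(u)=a_1u+a_0$, and the choice $A_v$ gives (3). Finally, the cells $B_{10}$ and $B_{N'-1,N-1}$ give $\bar u_1=a(u_1)$ and $\bar u_{N'}=a(u_{N'})$. ∎

### A.3 Proof of Lemma 4.3

Near an ordinary point, the orthogonal projection onto $\mathcal N(\vartheta)$ is smooth in $\vartheta$. Apply it to $(\tau,a_1,a_0)$. By Lemma 4.2, this defines a smooth vector field near $\eta_0$ with values in the kernel of $S'$. Let $\eta_\epsilon$ be its integral curve through $\eta_0$. Then $S$ is constant on the curve, and Lemma 4.1 gives links with
$$\lambda_\epsilon=\alpha_\epsilon/\alpha_0,\qquad\mu_\epsilon=u_{1,\epsilon}-\lambda_\epsilon F(d).$$
The expansion follows. If $a_0=0$, project onto $\mathcal N_0(\vartheta)$ instead. Then $u_1/\alpha$ is constant on the curve, so $\mu_\epsilon\equiv0$. ∎

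### A.4 Proof of Lemma 4.4

Injectivity of $A$ and compactness give $|\eta-\eta_0|\lesssim\|\Psi(\eta)\|$ on $\mathcal E_0$. Also $\|\Psi(\hat\eta)\|\le2\sup\|\Psi_m-\Psi\|$, which proves the rate.

Uniformly for bounded $h$, we have $\|\Psi_m(\eta_0+e_mh)\|^2/e_m^2=\|Ah-Z_m\|^2+o_P(1)$. Compare $\hat h:=(\hat\eta-\eta_0)/e_m$ with $h_m:=(A^*A)^{-1}A^*Z_m$. By Pythagoras and the minimality of $\hat\eta$,
$$\|A(\hat h-h_m)\|^2=\|A\hat h-Z_m\|^2-\|Ah_m-Z_m\|^2\le o_P(1).\qquad∎$$

## Appendix B: Proofs of Lemmas 4.5 and 4.6

All $dF$-integrals are over subsets of $(0,d)$. There, the observed lifespan has $dF$-density
$$\pi:=Q_{\vartheta_0}(F,K)/\alpha_0=\rho\,g(\eta_0,F,\rho).$$
By (A4),
$$\pi\asymp K\asymp\rho,\qquad\pi/\rho\to g_0\ \text{ and }\ \pi/K\to\sigma^{-2}\ \text{ as }x\downarrow0.\tag{B.1}$$

### B.1 Proof of Lemma 4.5

(a) For $\eta\in\mathcal E_0$, $0\le y\le u_1$ and $0\le w\le1$, the speed $1/g$ is Lipschitz and lies between two positive constants. Hitting times are thus bounded. By Gronwall's inequality, the solutions for $r_m$ and $r$ differ by $\lesssim\|r_m-r\|_{L^1}$ until one of them reaches zero. The other then needs a time of at most that order.

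The same argument gives continuity in $\eta$. The function $L$ is continuous and strictly decreasing on $[0,1]$, so $r$ is continuous. The solution of (7) for $r$ is therefore continuously differentiable in $(\eta,z)$, also slightly beyond its zero. The implicit function theorem applies to the hitting time.

(b) For $0\le u\le F(d)$, put
$$z_0(u):=L\big(\rho(F^{-1}(u))\big)=\int_u^{F(d)}g\big(\eta_0,y,\rho(F^{-1}(y))\big)\,dy.$$
Since $r(L(w))=w$, the inverse $y_0$ of $z_0$ solves (7) for $\eta_0$ and $r$. It reaches zero at time $L(0)$.

If $S(\eta)=S(\eta_0)$, Lemma 4.1 and (2) give $g(\eta,\lambda u+\mu,w)=g(\eta_0,u,w)/\lambda$. So the solution for $\eta$ equals $\lambda y_0+\mu$ as long as both are positive. For $\mu>0$ it is still positive at time $L(0)$. For $\mu\le0$ it reaches zero at time $z_0(-\mu/\lambda)$, which equals $L(0)$ exactly when $\mu=0$.

(c) On the curve of Lemma 4.3, as $\epsilon\uparrow0$,
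$$\Lambda(\eta_\epsilon,r)=z_0(-\mu_\epsilon/\lambda_\epsilon)=L(0)+g_0\epsilon+o(\epsilon).$$
By (a), this one-sided derivative is $\partial_\nu\Lambda(\eta_0,r)$. ∎

### B.2 Proof of Lemma 4.6

By (5),
$$\int_{K\le\omega_m}dF\le\delta_m,\qquad\frac1m\int_{K>\omega_m}\frac{dF}K\le\delta_m^2.\tag{B.2}$$
Both $\|r_m-r\|_{L^1}$ and $\int_0^1|L_m-L|\,dw$ equal the area between the graphs of $L_m$ and $L$. Let $L_m^0$ be defined like $L_m$, with $W_l:=\rho(X_l)$ in place of $\hat W_l$.

*Known weights.* $L_m^0(w)$ is unbiased for $L(w)$, with variance at most $L(0)/(mw)$. Hence $\int_0^1|L_m^0-L|\,dw=O_P(m^{-1/2})$.

At $w=0$, split the sum according to whether $K(X_l)\le\omega_m$. By (B.1) and (B.2), the first part has expectation $O(\delta_m)$ and the second has variance $O(\delta_m^2)$. So $L_m^0(0)-L(0)=O_P(\delta_m)$.

*Estimated weights.* Condition on which observations fall in $R_{10}$ and on the values of all others. Then $k_l$ is binomial with parameters $k$ and $W=W_l$. The binomial bounds
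$$\mathbb E\frac1{k_l+1}\le\frac1{(k+1)W},\qquad\mathbb E\frac1{(k_l+1)(k_l+2)}\le\frac1{(k+1)(k+2)W^2}$$
give $\mathbb E\hat W^{-1}\le W^{-1}$ and $\mathbb E\hat W^{-2}\le2W^{-2}$. Also $\mathbb E(\hat W-W)^2\le W/k+1/k^2$. Using the Cauchy-Schwarz inequality when $kW\ge1$, we obtain
$$\mathbb E\big|\hat W^{-1}-W^{-1}\big|\le2W^{-1}\min\big(1,(kW)^{-1/2}\big),\qquad\mathbb E|\hat W-W|\le\sqrt{2/k}.$$

Both $|L_m(0)-L_m^0(0)|$ and $\int_0^1|L_m-L_m^0|\,dw$ are at most
$$\frac1m\sum_{X_l<d}\Big(\big|\hat W_l^{-1}-W_l^{-1}\big|+|\hat W_l-W_l|/W_l\Big).$$
Since $k/m\to H(R_{10})>0$, this sum is $O_P\big(\int\min(1,(mK)^{-1/2})\,dF\big)$. By (B.2) and the Cauchy-Schwarz inequality, the integral is at most $2\delta_m$. Under (A5) it is $O(m^{-1/2})$, because $\int K^{-1/2}dF<\infty$.

*Expansion under (A5).* Take $\omega=m^{-1/2}$ and consider $1/\rho-g_0\sigma^2f_\omega$ on $(0,d)$. Its part on $\{K\le\omega\}$ has first absolute moment $O(m^{-1/2})$. Its part on $\{K>\omega\}$ has second moment $o(\log m)$, because $1/\rho\sim g_0\sigma^2/K$ by (B.1). With (6), this gives the stated expansion of $L_m(0)-L(0)$.

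Finally, $\mathbb Ef_\omega=O(1)$ and $\mathbb Ef_\omega^2\sim\sigma^{-2}\frac\gamma2\log m$, so $\operatorname{Var}\Delta_m\to\sigma^{-2}$. The summands of $\Delta_m$ are uniformly $O((\log m)^{-1/2})$, and Lindeberg's theorem applies. ∎

## Appendix C: The Gumbel-Hougaard copula

Let $\vartheta>1$, $x=-\log u$, $A=x^\vartheta$ and $B=(-\log v)^\vartheta$, so that $C_\vartheta=\exp(-(A+B)^{1/\vartheta})$. Then $\log Q_\vartheta=h(u)-\varphi(A+B)$, where
$$h(u):=x+(\vartheta-1)\log x,\qquad\varphi(z):=z^{1/\vartheta}+(1-1/\vartheta)\log z.$$

*Links.* Since $\varphi'(z)\to0$ as $z\to\infty$, we have $\log Q(u,v)-\log Q(u',v)\to h(u)-h(u')$ as $v\to0$. In a link, $\tilde h(\lambda u+\mu)-h(u)$ is therefore constant on the interval in (2). The functions $h$ and $\tilde h$ are continuous on $(0,1)$ and diverge at $0$ and $1$. So $u$ and $\lambda u+\mu$ reach $0$ together and reach $1$ together. The link is trivial.

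*Type.* Equation (3) reads $\mathcal Dh=\tau\dot\varphi+\varphi'\cdot(\mathcal DA+\mathcal DB)$, with $\varphi$ and its derivatives evaluated at $A+B$. Divide by $\varphi'$, differentiate in $u$ and multiply by $\varphi'$. This removes $\mathcal DB$ and gives
$$(\mathcal Dh)'=A'\,\mathcal Dh\,\frac{\varphi''}{\varphi'}+\tau A'\Big(\dot\varphi'-\dot\varphi\,\frac{\varphi''}{\varphi'}\Big)+\varphi'\cdot(\mathcal DA)'.$$
For fixed $u$ and $B\to\infty$, the right side is $O(B^{1/\vartheta-1}\log B)$, which tends to zero. Hence
$$\mathcal Dh=\tau\log x-(a_1+a_0e^x)\big(1+(\vartheta-1)/x\big)$$
is constant. Letting $x\to\infty$ gives $a_0=0$ and then $\tau=0$. Letting $x\to0$ gives $a_1=0$. So every $\vartheta>1$ is regular. ∎
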